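# On Learning Automata, Circuits and Branching Programs over Two Primes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicity automata give query learning algorithms for a $mod_p$ gate over modular gates, threshold gates or Obdds (ordered binary decision diagrams). They also handle constant Boolean combinations of such functions, provided that the same prime $p$ is used throughout. We ask what happens with two primes. We show that, if one-way functions exist, a single conjunction across two primes can make membership queries useless. For automata and depth two circuits this gives complete classifications.

1. Let $R$ be a finite semiring. The supports of $R$-automata are learnable from equivalence and membership queries if and only if $R$ is a ring of prime power order. Moreover, the conjunction of two Boolean-valued automata, one over $GF(p)$ and one over $GF(q)$, is learnable if and only if the primes $p$ and $q$ are equal.
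2. A $mod_m$ gate over modular gates, over threshold gates or over Obdds is learnable from these queries if and only if $m$ is a prime power. Even depth two circuits of $mod_6$ gates are not learnable.

For permutation branching programs we obtain the following.

1. The conjunction of one $S_3$ program and one $A_4$ program is not learnable, although each is learnable alone.
2. Programs over a finite group are not learnable if two primes divide the order of the last term of its lower central series. Among groups whose nilpotent quotients are all abelian, the learnable ones are exactly those whose commutator subgroup has prime power order.

The algorithms are unconditional. The negative results hold for arbitrary hypotheses and assume the hardness of learning parity with noise (LPN). The last item uses LPN over prime fields, with quasi-polynomial hardness if more than three primes divide the order of the group.

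**Keywords:** Computational learning. Membership queries. Multiplicity automata. Composite moduli. Permutation branching programs.

## 1 Introduction

Multiplicity automata over a field are exactly learnable [BV94], and many Boolean classes are learned by translation into them [BBBKV00]. Bergadano, Bshouty, Tamon and Varricchio [BBTV96] used this method for a $mod_p$ gate over modular gates, threshold gates or Obdds, and for permutation branching programs over $S_3$ and $A_4$. They also showed that a constant number of $GF(p)$-automata may be combined by any Boolean function. Their bottom gates may have arbitrary moduli, but everything above the bottom level uses one prime.

This restriction might seem to be an artifact of working over a field. Automata over $Z_6$ are learnable when a query returns the residue, by Chinese remaindering (see [BTW98] for more general rings). A membership query, however, only tells whether the residue is zero. We show that this difference is decisive, so that the restriction to one prime is necessary.

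The standard tool for hardness with membership queries is due to Angluin and Kharitonov [AK95]; see [ARSV25] for a recent use. They attach a digital signature to each example and let the target reject incorrectly signed inputs. Their results cover formulae, nondeterministic automata and intersections of polynomially many deterministic automata. By Barrington's theorem [B89], they also cover programs over nonsolvable groups. Programs over solvable groups were studied in [GTT06, GT09], where algorithms are given for restricted families. For modular circuits, Boneh *et al.* [BIPSW18] proposed a pseudorandom function of depth three, based on a new conjecture. Their depth two candidate is only meant to resist random examples.

We obtain hardness with membership queries for a conjunction of just two automata, for modular circuits of depth two, and for groups as simple as the dihedral group of order 30. The assumptions are standard ones.

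The obstacle is that checking a signature takes a large conjunction, which our classes are not known to compute. We replace it by $t$ secret random tests, which an invalid input passes with probability $2^{-\Omega(t)}$. Over one prime, multiplying out the tests costs size $2^{O(t)}$, so a polynomial time learner may have time to find an invalid input that passes. With two primes, each side can count the failed tests modulo a power of its own prime. The size exponent then becomes an arbitrarily small fraction of the error exponent.

This counting device is due to Barrington, Beigel and Rudich [BBR94]. Our tests come from the Hadamard proof system [ALMSS98] and from the subsampling used for probabilistic polynomials [T93]. Our condition on groups is the one under which Idziak, Kawałek, Krzaczkowski and Weiß [IKKW22] proved lower bounds for program satisfiability, also by building short conjunctions from two primes.

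Section 2 contains definitions and two algebraic lemmas. Section 3 proves the general theorem on removing membership queries. Sections 4, 5 and 6 apply it to automata, circuits and permutation branching programs, respectively.

## 2 Preliminaries

We write $[statement]$ for the truth value, 0 or 1, of a statement. Logarithms are to base two. The letters $p,q,r,r'$ denote primes. These primes, the top modulus $m$, the semiring and the group are always fixed.

### 2.1 Small depth circuits

A $mod_m$ gate outputs 0 if the number of ones among its inputs is divisible by $m$, and 1 otherwise. Inputs may be repeated or constant. As in [BBTV96], $mod_Z$ denotes the modular gates of all moduli, and $\widehat{LT}_1$ denotes the threshold gates with integer weights, counted in unary. An $A$-$B$ circuit has a top gate from $A$ and bottom gates from $B$.

**Definition 1** (modular sums)
*Let $p\ne r$. A $(p,r)$-sum of size $s$ is a function $\{0,1\}^N\to GF(p)$ of the form $\sum_{i=1}^s c_i[\ell_i(z)=0]$, where $c_i\in GF(p)$ and each $\ell_i$ is an affine form over $GF(r)$. It is Boolean if its values lie in $\{0,1\}$.*

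The next two lemmas are standard.

**Lemma 2.1** *Let $p\neq r$.*

1. *Any $GF(p)$-valued function of $d$ affine forms over $GF(r)$ is a $(p,r)$-sum of size at most $r^{d+1}$.*
2. *The product of $(p,r)$-sums of sizes $s$ and $s'$ is a $(p,r)$-sum of size at most $r^3ss'$.*
3. *A polynomial of degree $d$ over $GF(p)$ in $N$ Boolean variables is a $(p,r)$-sum of size at most $(N+1)^dr^{d+1}$.*

**Proof** For $y,y_0\in GF(r)^d$ we have, in $GF(p)$,
$$[y=y_0]=r^{-d}\sum_{\alpha\in GF(r)^d}\big([\alpha\cdot(y-y_0)=0]-[\alpha\cdot(y-y_0)=1]\big).$$
Hence the $r^{d+1}$ indicators $[\alpha\cdot y=\beta]$ span all functions of $y$, which proves part 1. Parts 2 and 3 follow by applying part 1 to each product of two indicators and to each monomial. ∎

**Lemma 2.2** *If $A$ is a power of $p$ and $C\ge0$ is an integer, then*
$$[A\text{ divides }C]\equiv\sum_{j<A}(-1)^j\binom Cj \pmod p .$$
*If $C=\tau_1+\dots+\tau_t$ with $\tau_i\in\{0,1\}$, the right side equals $\sum_{|I|<A}(-1)^{|I|}\prod_{i\in I}\tau_i$.*

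**Proof** For $C=0$ the sum is 1. For $C\geq1$ it equals $(-1)^{A-1}\binom{C-1}{A-1}$, and the sign is 1 modulo $p$. By Lucas' theorem the binomial coefficient is 1 modulo $p$ if $C-1\equiv A-1\pmod A$, and 0 otherwise. Finally, $\binom Cj$ counts the sets $I$ of size $j$ on which all $\tau_i$ are 1. ∎

### 2.2 Branching programs

All Obdds use one known order of the variables. A permutation branching program over a finite group $G$, or $G$-PBP, consists of a sequence of instructions and an accepting subset of $G$. Each instruction reads one variable and accordingly yields one of two group elements. The program accepts if the product of these elements is in the accepting subset. Its size is the number of instructions.

We write $G'$ for the commutator subgroup and $\gamma_\infty(G)$ for the last term of the lower central series. The latter is the smallest normal subgroup with nilpotent quotient, so $\gamma_\infty(G)\le G'$.

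### 2.3 Multiplicity automata

Let $R$ be a semiring with $0\ne1$. An $R$-automaton $M$ has initial, transition and final weights in $R$. Its value $M(x)$ is the sum, over all paths labeled $x$, of the product of the weights on the path. Its *support* is the Boolean function $[M(x)\ne0]$.

Over a field, sums and pointwise products of functions computed with $s$ and $s'$ states are computed with $s+s'$ and $ss'$ states, respectively.

**Fact 1** (see [BV94, BBBKV00]) *Over a field, the least number of states needed to compute a function $F$ on words is the rank of the Hankel matrix $(F(xy))_{x,y}$. Automata over a finite field, also when restricted to $\{0,1\}^n$, are exactly learnable in polynomial time from equivalence queries and queries for the value.*

### 2.4 Learning models

A class is *learnable with queries* if it is PAC learnable with membership queries, under every distribution, in time polynomial in the number $n$ of variables and a bound $s$ on the size. Any polynomial time hypothesis is allowed. Exact learnability from equivalence and membership queries implies this [Ang88]. Complementing every function of a class does not affect its learnability.

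A class is *predictable from examples* if some algorithm, given $n$, $s$ and random labeled examples, labels a fresh example correctly with probability at least $3/4$. This must hold for every target and distribution once $n+s$ is large. The running time is polynomial unless another bound is stated.

### 2.5 Cryptographic assumptions

Let $\lambda$ be the security parameter. An assumption says that, for every $c$ and all large $\lambda$, circuits of size $\lambda^c$ have advantage at most $\lambda^{-c}$. Its *quasi-polynomial* version has $2^{\log^c\lambda}$ in place of $\lambda^c$.

**Definition 2** (LPN over $GF(r)$, after [BFKL93])
*Choose a secret $\kappa\in GF(r)^\lambda$ uniformly. A sample is a pair $(a,\,a\cdot\kappa+\xi)$ with $a$ uniform, where $\xi$ is uniform with probability $\eta$ and zero otherwise. The assumption $LPN_r$ says that, for every constant $\eta>0$, independent samples are indistinguishable from uniform pairs.*

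**Fact 2** [BFKL93, R90, G04] *$LPN_r$ implies that one-way functions exist. One-way functions imply a stateless signature scheme with a deterministic verifier that accepts all honest signatures, in which an adversary with a signing oracle cannot sign any new message. The reductions lose only polynomial factors, so they also apply to the quasi-polynomial versions.*

## 3 Removing membership queries with two primes

In this section we fix primes with $p\ne q$, $r\ne p$ and $r'\ne q$.

We say that a class $\mathcal C$ *absorbs* a class $\mathcal P$ if the following holds. Let $g\in\mathcal P$ have size at most $s$ and read the first $n$ of $N$ variables. Let $\Gamma_1$ be a Boolean $(p,r)$-sum and $\Gamma_2$ a Boolean $(q,r')$-sum, both of size at most $S$. Then $g\wedge\Gamma_1\wedge\Gamma_2$ is in $\mathcal C$ and has size polynomial in $N$, $s$ and $S$.

**Theorem 3.1** *Suppose that $\mathcal C$ absorbs $\mathcal P$ and is learnable with queries.*

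1. *If $r\in\{q,r'\}$ and one-way functions exist, then $\mathcal P$ is predictable from examples.*
2. *If quasi-polynomial one-way functions exist, then $\mathcal P$ is predictable from examples in time $s^{O(1)}$ in the range $\log^5n\le\log s\le\log^7n$.*

### 3.1 The reduction of Angluin and Kharitonov

Let $V$ be a Boolean circuit of fan-in two with $h$ inputs and gates in total, and put $N=h+h^2$. Let $Z_V\subseteq\{0,1\}^N$ consist of the pairs $z=(w,W)$ such that $w$ lists the values of the inputs and gates in an accepting computation and $W=ww^T$. This set is defined by at most $N$ *constraints* on at most three bits each. There is one for each gate, one for the output, and one for each entry of $W$.

**Definition 3** (guards)
*A guard for $V$ with error $\delta$ is a random Boolean function $\Gamma$ that is always 1 on $Z_V$ and satisfies $\Pr[\Gamma(z)=1]\le\delta$ for each $z\notin Z_V$. It is a split guard of size $S$ if it is always the conjunction of a Boolean $(p,r)$-sum and a Boolean $(q,r')$-sum, each of size at most $S$.*

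We take $V$ to be the verifier of Fact 2 for messages $u\in\{0,1\}^n$, with $\lambda\ge n$ and the public key built in. We pad it so that $N$ does not depend on the key and $\lambda\le N\le\lambda^{O(1)}$. The message $u$ is the first $n$ bits of $z$. The next lemma is the argument of [AK95], with a guard in place of an exact check.

**Lemma 3.1** *Let $g:\{0,1\}^n\to\{0,1\}$. Suppose that every public key has a guard $\Gamma$ with error $\delta$ such that $g(u)\wedge\Gamma(z)$ is always in $\mathcal C$ with size at most $S^*$. Suppose that a query learner for $\mathcal C$, with error and failure probability $1/20$, takes at most $T$ steps on $N$ variables and size bound $S^*$.*

*Then $g$ can be predicted from $T$ random examples, in time polynomial in $T$ and $N$, with success probability at least $9/10-T\delta-\varphi$. Here $\varphi$ is the success probability of a forging circuit of size polynomial in $T$ and $N$.*

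**Proof** The predictor generates a pair of keys. It encodes an example $u$ by signing it and writing down the resulting point of $Z_V$. It runs the learner for at most $T$ steps on encoded examples with their original labels. A membership query $z$ is answered as follows.

- If $z\notin Z_V$, the answer is 0.
- If $z\in Z_V$ and its message is an example already encoded, the answer is the label of that example.
- Otherwise $z$ contains a forgery, and the answer is 0.

Finally the predictor evaluates the hypothesis on an encoding of the fresh example.

For the analysis, draw $\Gamma$ for the chosen public key, independently of all other choices. Compare the simulation with a true run on the target $g\wedge\Gamma$ that uses the same coins and examples. Given the keys, the examples are independent, identically distributed and correctly labeled. So the true run predicts correctly with probability at least $9/10$.

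The two runs agree unless the simulation makes a query that contains a forgery, or a query $z\notin Z_V$ with $\Gamma(z)=1$. The simulation never uses $\Gamma$, so the second event has probability at most $T\delta$. For the first event, fix the sequence of labeled messages that makes it most likely. With this sequence built in, the simulation is a forging circuit that obtains its signatures from the signing oracle. ∎

### 3.2 Two guard lemmas

To use Lemma 3.1 we need guards whose error is below any prescribed inverse power of their size.

**Lemma 3.2** *Suppose that $r\in\{q,r'\}$. For every constant $K$ there is a constant $d\ge1$ such that, for large $N$, every $V$ has a split guard of size $N^d$ and error $N^{-Kd}$.*

**Proof** We first describe one test. The gate and output constraints are quadratic equations in $w$ over $GF(r)$. Replacing each product $w_iw_j$ by $W_{ij}$ turns them into affine equations $E_k(z)=0$. Choose vectors $\alpha,\beta,\rho$ uniformly over $GF(r)$ and put
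$$Q(z)=(\alpha\cdot w)(\beta\cdot w)-\alpha^TW\beta+\sum_k\rho_kE_k(z),\qquad \tau(z)=[Q(z)\ne0].$$
Then $\tau$ is a function of three affine forms, and it vanishes on $Z_V$.

Let $z\notin Z_V$. If some $E_k(z)$ is nonzero, then $Q(z)$ is uniform. Otherwise $ww^T-W$ is a nonzero matrix over $GF(r)$, and $Q(z)=\alpha^T(ww^T-W)\beta$ is nonzero with probability at least $(1-1/r)^2$. In both cases $\Pr[\tau(z)=1]\ge1/4$.

Let $B>1$ be a constant power of $q$, to be chosen below. Let $A$ be the least power of $p$ with $A\ge B\log N$. Take $t=AB-1$ independent tests, put $C=\tau_1+\dots+\tau_t$, and define
$$\Gamma_1=[A\text{ divides }C],\qquad\Gamma_2=[B\text{ divides }C].$$
Since $A$ and $B$ are coprime and $0\le C<AB$, both equal 1 exactly when $C=0$. Hence $\Gamma_1\wedge\Gamma_2$ is a guard, and for large $N$ its error is at most
$$(3/4)^{AB-1}\le2^{-AB/3}\le N^{-B^2/3}.$$

By Lemma 2.2, $\Gamma_1$ is a $GF(p)$-linear combination of products of fewer than $A$ tests. The number of such products is at most $(3t/A)^A\le(3B)^A$. By Lemma 2.1 each is a $(p,r)$-sum of size at most $r^{3A}$. As $A<pB\log N$, the size of $\Gamma_1$ is at most
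$$(3r^3B)^A\le N^{pB\log(3r^3B)}.$$

For $\Gamma_2$ there are two cases. If $r=r'$, the same count gives a $(q,r')$-sum of size at most $(3r^3A)^B$, which is below $N$ for large $N$. If $r=q$, then $\tau=Q^{q-1}$ over $GF(q)$. By Lemma 2.2, $\Gamma_2$ is then a polynomial of degree at most $2qB$ over $GF(q)$. By Lemma 2.1 it is a $(q,r')$-sum of size at most $N^{2qB+1}$ for large $N$.

So we may take $d=\max\{pB\log(3r^3B),\,2qB+1\}=O(B\log B)$. It remains to choose $B$ so large that $B^2/3\ge Kd$. ∎

When the four primes are distinct, this way of sharing tests between the two sides is not available. We use low degree polynomials instead, at a quasi-polynomial cost.

**Lemma 3.3** *For every $L\ge1$, every $V$ has a split guard of size $2^{O(\sqrt L\log^2N)}$ and error $2^{-L}$.*

**Proof** Let $A$ and $B$ be the least powers of $p$ and of $q$ that are at least $5\sqrt L$. For each integer $0\le j\le\log N$, select every constraint independently with probability $2^{-j}$. Let $C_j(z)$ be the number of selected constraints that $z$ violates. Define
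$$\Gamma_1=\prod_j[A\text{ divides }C_j],\qquad\Gamma_2=\prod_j[B\text{ divides }C_j].$$
Each constraint reads at most three bits. So by Lemma 2.2, these are polynomials of degree $O(\sqrt L\log N)$ over $GF(p)$ and $GF(q)$, respectively. Lemma 2.1 gives the bound on their sizes.

Both functions are 1 on $Z_V$. Suppose that $z$ violates $\nu\ge1$ constraints. Then $z$ is rejected whenever $0<C_j<AB$ for some $j$. If $\nu<AB$, this holds for $j=0$.

Otherwise there is a $j\le\log N$ for which the mean $\mu=\nu2^{-j}$ of $C_j$ lies in $[AB/4,AB/2)$. We have $\Pr[C_j=0]\le e^{-\mu}$, and Chernoff's bound gives $\Pr[C_j\ge2\mu]\le e^{-\mu/3}$. The error is therefore at most $2e^{-AB/12}\le2e^{-2L}\le2^{-L}$. ∎

**Proof of Theorem 3.1** By absorption there is a constant $c$ with the following property. If $S\ge\max\{N,s\}$ and we use a split guard of size $S$, then Lemma 3.1 applies with $T\le S^c$.

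For part 1, take $\lambda=n+s$ and use Lemma 3.2 with $K=c+1$ and $S=N^d$. Then $T\delta\le1/S$. Also $T$ is polynomial in $\lambda$, so $\varphi=o(1)$.

For part 2, take $\lambda=n$ and use Lemma 3.3 with $L=\log s\cdot\sqrt{\log n}$. The logarithm of the size of the guard is
$$O\big(\sqrt{\log s}\cdot\log^{9/4}n\big)=o(\log s),$$
so we may take $S=s$. Then $T\delta\le s^{c-\sqrt{\log n}}=o(1)$. Also $T$ is quasi-polynomial in $\lambda$, so again $\varphi=o(1)$.

In both cases the prediction is correct with probability at least $9/10-o(1)$. ∎

## 4 Multiplicity automata over finite semirings

In this section we determine the finite semirings over which the supports of automata are learnable. The negative results need only the following assumption.

$(*)$ *One-way functions exist, and Obdds are not predictable from examples.*

By [KV94], this follows from the hardness of RSA, of quadratic residuosity, or of factoring Blum integers. By Fact 2 and Lemma 5.1 below, it also follows from $LPN_2$.

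**Theorem 4.1** *Assume $(*)$ and let $p\ne q$. The conjunctions of one Boolean-valued $GF(p)$-automaton and one Boolean-valued $GF(q)$-automaton are not learnable with queries.*

**Proof** Let $r=r'$ be a third prime. Obdds and indicators $[\ell(z)=0]$ have deterministic automata of polynomial size, and these are automata over every field. So for an Obdd $g$, the function $g\Gamma_1$ has a small $GF(p)$-automaton and $\Gamma_2$ has a small $GF(q)$-automaton. Thus the class absorbs Obdds, and Theorem 3.1 applies. ∎

For $p=q$ the class is learnable [BBTV96].

**Theorem 4.2** *Let $R$ be a finite semiring. If $R$ is a ring of prime power order, then the supports of $R$-automata are exactly learnable using equivalence and membership queries. Otherwise, assuming $(*)$, they are not learnable with queries.*

**Proof** *Rings of order $p^a$.* We use the familiar reduction from $p^a$ to $p$ by binomial coefficients [BG92]. Fix a finite family of additive maps $\chi:R\to Z_{p^a}$ whose common kernel is zero. Let $M$ have $s$ states.

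For each $\chi$, let $C(x)$ be the integer sum of $\chi(\text{weight of the path})$ over all paths labeled $x$, using the representatives $0,\dots,p^a-1$. Then $C(x)\equiv\chi(M(x))\pmod{p^a}$. An automaton over the rationals computes $C$ with $s|R|$ states, by storing the product of the weights seen so far.

The function $F=\sum_{j<p^a}(-1)^j\binom Cj$ is a rational polynomial of constant degree in $C$. Its Hankel matrix therefore has rank $s^{O(1)}$. This matrix has integer entries, and reduction modulo $p$ cannot increase its rank. By Lemma 2.2 and Fact 1, $[\chi(M(x))=0]$ has a $GF(p)$-automaton of size $s^{O(1)}$.

Multiplying over all $\chi$ and subtracting from 1 gives such an automaton for the support. Membership queries return its values, so Fact 1 applies.

*Other rings.* The additive order $m$ of 1 has the same prime divisors as $|R|$. Let $p\ne q$ be two of them, and let $r=r'$ be a third prime. Given an Obdd $g$ and Boolean sums $\Gamma_1,\Gamma_2$, lift their coefficients to the integers and form
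$$\frac mp(1-g\Gamma_1)+\frac mq(1-\Gamma_2)\pmod m. \tag{1}$$
This function has a small automaton over $Z_m\subseteq R$. Its two summands lie in subgroups of orders $p$ and $q$. Hence it vanishes exactly when both summands do, that is, when $g\wedge\Gamma_1\wedge\Gamma_2=1$. So the complements of supports absorb Obdds, and Theorem 3.1 applies.

*Semirings that are not rings.* Here no nonempty sum of ones is zero, since otherwise every element would have an additive inverse. A nondeterministic automaton, read as an $R$-automaton with weights 0 and 1, thus has its language as its support.

This is the case treated in [AK95]. Use Lemma 3.1 with $\lambda=n+s$ and the error-free guard $[z\in Z_V]$. The complement of $g\wedge[z\in Z_V]$ is a union of at most $N+1$ small Obdds, so it has a small nondeterministic automaton. A learner would therefore predict Obdds from examples. ∎

## 5 Small depth circuits with a composite top gate

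In this section we apply Theorem 3.1 with $\mathcal P$ equal to the class of Boolean $(p,r)$-sums. We first show that this class is hard to predict from examples. Following the approach of [KV94], we place a decryption function in the class. The cipher is LPN encryption [GRS08] with a repetition code.

**Lemma 5.1** *Let $p\ne r$. Assuming $LPN_r$, neither Boolean $(p,r)$-sums nor Obdds are predictable from examples. Assuming quasi-polynomial $LPN_r$, Boolean $(p,r)$-sums are not predictable from examples in time $s^{O(1)}$ in the range $\log^5n\le\log s\le\log^7n$.*

**Proof** Put $k=\lceil\log\lambda\rceil$ for the first claim and $k=\lceil\log^6\lambda\rceil$ for the second. An input $u$ consists of $k$ pairs $(a_j,y_j)\in GF(r)^\lambda\times GF(r)$. Each field element is written as a sum of $r-1$ bits, so $n=k(\lambda+1)(r-1)$. Define
$$g_\kappa(u)=[\,y_j-a_j\cdot\kappa=0\text{ for more than }k/2\text{ indices }j\,].$$

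This is a function of $k$ linear forms over $GF(r)$. It is therefore a Boolean $(p,r)$-sum of size at most $s=r^{k+1}$, and also an Obdd of width at most $r^k$. For the second choice of $k$, the bound $s$ is in the stated range when $\lambda$ is large. In every case a predictor would take at most $T=K^k$ steps, for some constant $K\ge1$. Set $\eta=(4K)^{-2}$.

To encrypt a uniform bit $b$, take $k$ samples and add $1-b$ to every $y_j$. If fewer than $k/2$ noise terms are nonzero, the result $u$ satisfies $g_\kappa(u)=b$. This fails with probability at most $2^k\eta^{k/2}=(2K)^{-k}$.

Now encrypt $T+1$ independent bits. Give the predictor the first $T$ ciphertexts, labeled by their bits, and ask it to label the last. With LPN samples, all $T+1$ bits agree with $g_\kappa$ except with probability $o(1)$. So the last bit is found with probability at least $3/4-o(1)$. With uniform pairs, that bit is independent of everything the predictor sees, and it is found with probability $1/2$. This contradicts the assumption. ∎

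**Theorem 5.1** *Let $p\ne q$, $r\ne p$ and $r'\ne q$. Assuming quasi-polynomial $LPN_r$, the conjunctions of a Boolean $(p,r)$-sum and a Boolean $(q,r')$-sum are not learnable with queries. If $r\in\{q,r'\}$, then $LPN_r$ suffices.*

**Proof** By part 2 of Lemma 2.1, this class absorbs the Boolean $(p,r)$-sums. Apply Theorem 3.1 and Lemma 5.1. ∎

**Theorem 5.2** *Let $m\ge2$, and consider the three classes $mod_m$-$mod_Z$, $mod_m$-$\widehat{LT}_1$ and $mod_m$ of Obdds. If $m$ is a prime power, each is exactly learnable using equivalence and membership queries. Otherwise, assuming $LPN_2$, none is learnable with queries.*

**Proof** Each bottom gate or Obdd has a deterministic automaton of polynomial size. The circuit is the support of their sum over $Z_m$. So the first claim follows from Theorem 4.2.

Now let $p\ne q$ divide $m$, with $p$ odd. Take $r=2$. Take $r'=2$ if $q$ is odd and $r'=p$ if $q=2$. In both cases $r\in\{q,r'\}$.

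Expression (1) with $g=1$ writes the complement of $\Gamma_1\wedge\Gamma_2$ as a $mod_m$ gate over indicators $[\ell(z)=0]$. Its coefficients are reduced modulo $m$ and realized by repeated wires.

Each indicator is one minus a modular gate, and is also an Obdd of constant width. For threshold gates, lift $\ell$ to an integer form with bounded nonnegative coefficients. The indicator is then the sum of $[\ell\ge j]-[\ell\ge j+1]$ over the $O(N)$ multiples $j$ of its modulus between 0 and the maximum of $\ell$.

So each of the three classes contains the complements of the functions in Theorem 5.1, with polynomial size. ∎

**Corollary 5.1** *Suppose that $m$ is not a prime power and that $LPN_q$ holds for some prime $q$ dividing $m$. Then $mod_m$-$mod_m$ circuits are not learnable with queries.*

**Proof** Let $p$ be another prime divisor of $m$, and repeat the last proof with $r=q$ and $r'=p$. A $mod_m$ gate simulates a $mod_p$ or $mod_q$ gate by repeating its wires. ∎

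## 6 Bounded width permutation branching programs

In this section we transfer Theorem 5.1 to finite groups.

**Theorem 6.1** *Let $G$ be a finite group such that two distinct primes divide $|\gamma_\infty(G)|$. Assume quasi-polynomial $LPN_r$ for the primes $r$ dividing $|G|$. Then $G$-PBPs are not learnable with queries. If at most three primes divide $|G|$, the polynomial versions of the assumptions suffice.*

We need two classical theorems, due to Frobenius and to Burnside. Recall that if $P$ is a $p$-group with Frattini subgroup $\Phi(P)$, then $P/\Phi(P)$ is a vector space over $GF(p)$.

**Fact 3** (see [Gor80]) *If $G$ has no normal $p$-complement, then $N_G(P)/C_G(P)$ is not a $p$-group for some $p$-subgroup $P$. A nontrivial automorphism of a $p$-group $P$ whose order is prime to $p$ acts nontrivially on $P/\Phi(P)$.*

**Lemma 6.1** *Suppose that $p$ divides $|\gamma_\infty(G)|$. Then there are a $p$-subgroup $P$ and a prime $r\ne p$ dividing $|G|$ with the following property. Every $(p,r)$-sum $\psi$ of size $s$ on $N$ variables has a sequence of $O(Ns)$ instructions whose product always lies in $P$, and lies in $\Phi(P)$ exactly when $\psi(z)=0$.*

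**Proof** A normal $p$-complement would contain $\gamma_\infty(G)$, so there is none. By Fact 3 and Cauchy's theorem, some $x\in G$ normalizes a $p$-subgroup $P$ and acts on it with prime order $r\ne p$. The induced linear map $\theta$ on $P/\Phi(P)$ satisfies $\theta^r=1$, and $\theta\ne1$ by Fact 3.

Choose $y\in P$ whose class $\bar y$ is a nonzero vector in the image of $\theta-1$. Then $(1+\theta+\dots+\theta^{r-1})\bar y=0$.

Let $\ell$ be an affine form over $GF(r)$, lifted to integer coefficients. For a fixed integer $j$, the element $x^{j\ell(z)}$ is a product of $N+1$ instructions. Hence
$$\prod_{j=0}^{r-1}x^{j\ell(z)}\,y\,x^{-j\ell(z)}$$
is a product of $O(N)$ instructions, and it lies in $P$. Its class is $\sum_j\theta^{j\ell(z)}\bar y$. This equals $r\bar y$ if $r$ divides $\ell(z)$, and 0 otherwise.

For $\psi=\sum_ic_i[\ell_i=0]$, concatenate $c_i$ copies of the sequence for each $\ell_i$. The class of the product is $r\psi(z)\bar y$, which is zero exactly when $\psi(z)=0$. ∎

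**Proof of Theorem 6.1** Apply Lemma 6.1 to the two primes $p$ and $q$. We get subgroups $P,Q$ and primes $r,r'$.

Given a Boolean $(p,r)$-sum $\Gamma_1$ and a Boolean $(q,r')$-sum $\Gamma_2$, concatenate the sequences for $1-\Gamma_1$ and $1-\Gamma_2$. The product has the form $ab$ with $a\in P$ and $b\in Q$. Since $P\cap Q$ is trivial, $ab$ determines both $a$ and $b$. So with accepting set $\Phi(P)\Phi(Q)$ the program computes $\Gamma_1\wedge\Gamma_2$, and Theorem 5.1 applies.

If at most three primes divide $|G|$, then $r=q$, $r=r'$ or $r'=p$. The last case becomes the first when the two sides are exchanged. So the polynomial part of Theorem 5.1 applies. ∎

**Corollary 6.1** *Assuming $LPN_2$, the conjunctions of one $S_3$-PBP and one $A_4$-PBP are not learnable with queries.*

**Proof** Lemma 6.1 gives $(p,r)=(3,2)$ in $S_3$ and $(q,r')=(2,3)$ in $A_4$. Here $r=q$, so Theorem 5.1 applies. ∎

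**Corollary 6.2** *Suppose that every nilpotent quotient of $G$ is abelian, as happens when all Sylow subgroups are abelian. Under the LPN assumptions of Theorem 6.1, $G$-PBPs are exactly learnable using equivalence and membership queries if and only if $G'$ is a $p$-group for some prime $p$.*

**Proof** Here $G'=\gamma_\infty(G)$, so necessity is Theorem 6.1.

Sufficiency holds for all finite groups and is known [GTT06, GT09]. We include the short argument. Over a finite splitting field of characteristic $p$, the normal $p$-subgroup $G'$ acts trivially in every irreducible representation. These representations therefore have dimension one, and the regular representation is upper triangular in a suitable basis.

The indicator of the accepting set is a linear combination of its matrix entries. For a program of size $s$, each entry is a sum over at most $(s+1)^{|G|}$ nondecreasing sequences of indices. Each summand is a product of functions of single variables, so it has an automaton with $n+1$ states. Now apply Fact 1. ∎

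For example, let $k\ge3$ be odd. Programs over the dihedral group of order $2k$ are learnable exactly when $k$ is a prime power. Only $LPN_2$ is needed here, since $r=r'=2$.

We remark that the classification of groups, unlike those of semirings and moduli, is not complete. Our results do not decide the groups, such as $S_3\wr Z_2$, in which $\gamma_\infty(G)$ is a $p$-group but $G'$ does not have prime power order. Also, our hard distributions are supported on signed examples, so we make no claim about learning under the uniform distribution.
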